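\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\title{Unconstrained Up-Concave Maximization Is Harder than\\ DR-Submodular Maximization in the Oracle Model}
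\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is up-concave if it is concave along non-negative directions. This class contains the DR-submodular functions, and many online algorithms handle it with no loss in the approximation coefficient. We show that a loss is unavoidable in the most basic non-monotone problem: maximizing a non-negative function over $[0,1]^d$. For DR-submodular functions the optimal coefficient is $1/2$. For smooth up-concave functions, reaching $0.467$ takes exponentially many value and gradient queries, even offline. In the other direction, we give an explicit upper-linearization with coefficient $0.397$, above the $1/e$ that existing methods yield. Both bounds concern a single constant $\alpha^*$. It cannot be exceeded with subexponentially many queries, and it is attained by a non-constructive linearization that uses one gradient query. With bounded unbiased gradient oracles and an oblivious adversary, a network of agents therefore achieves $\alpha^*$-regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communications, for $0\le\theta\le1$. We do not determine the constant beyond $0.397<\alpha^*<0.467$.
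\end{abstract}

\section{Introduction}

Agents that set prices or allocate resources over a network often face rewards that are not concave but show diminishing returns (DR). The usual model is DR-submodularity, which asks every partial derivative to be non-increasing in every coordinate. Natural operations leave this class. The worst case of several DR-submodular rewards need not be DR-submodular \citep{wilder}, and neither is a DR-submodular reward plus a concave term in general \citep{mitra}. Both remain \emph{up-concave}, that is, concave along non-negative directions.

For this reason the upper-linearizable framework of \citet{pa24}, and its decentralized projection-free form by \citet{lpa25}, are stated for up-concave functions. In the three settings of those papers the generality is free. The coefficients are $1-1/e$ for monotone functions over sets containing the origin, $1/2$ for monotone functions over general convex sets with feasible queries, and $(1-\min_{\x\in\K}\|\x\|_\infty)/4$ for non-monotone functions over a general convex set $\K$. Each is optimal already for DR-submodular functions \citep{mualem,pa26}. It is natural to ask whether concavity along non-negative directions is all that an algorithm ever needs from diminishing returns.

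This paper gives a negative answer for unconstrained non-monotone maximization. There the optimal coefficient for DR-submodular functions is $1/2$. For up-concave functions, existing arguments place it between $1/e$ and $1/2$. We rule out both ends of this interval, and we show that the optimal coefficient is attained within the upper-linearizable framework. Table~\ref{tab} gives the comparison.

\begin{table}[ht]
\centering\small
\caption{Coefficients for non-negative non-monotone maximization over $[0,1]^d$}\label{tab}
\begin{tabular}{llll}
\toprule
Class & Reference & Achievable & Query barrier\\
\midrule
DR-submodular & \citet{nrw,fmv} & $1/2$ & $1/2$\\
Up-concave & \citet{pa24,lpa25} & $1/4$ & --\\
Up-concave & arguments of \citet{fns,lu26}$^\dagger$ & $1/e$ & --\\
Up-concave & Theorems~\ref{thm:main} and~\ref{thm:explicit}, explicit bounds & $0.397$ & $0.467$\\
Up-concave & Theorem~\ref{thm:main}, non-constructive & $\alpha^*$ & $\alpha^*$\\
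\bottomrule
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{A query barrier is a coefficient that cannot be exceeded by a fixed amount with polynomially many queries. $^\dagger$These results are stated for submodular or DR-submodular objectives, but the continuous arguments need only up-concavity.}
\end{table}

Our contributions, all for non-negative continuously differentiable objectives, are as follows.
\begin{enumerate}
\item \textbf{A separation from DR-submodularity.} Coefficient $0.467$ over the cube requires exponentially many queries (Theorem~\ref{thm:main}). The bound allows exact values and gradients and unlimited communication. It therefore covers full-information, semi-bandit and bandit feedback.
\item \textbf{An explicit coefficient above $1/e$.} Up-concave functions on the cube are upper-linearizable with coefficient $0.397$, with a closed-form action and one gradient query (Theorem~\ref{thm:explicit}). The same holds under precedence constraints (Corollary~\ref{cor:order}).
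\item \textbf{Decentralized learning at the optimal coefficient.} The offline threshold $\alpha^*$ is itself the coefficient of a one-query linearization. Under first-order full-information feedback, the trade-off of \citet{lpa25} thus holds at $\alpha^*$ (Theorem~\ref{thm:regret}). This is a statement about oracle calls and communication. We give no efficient way to compute the optimal linearization.
\end{enumerate}

\textbf{Technical Novelty}
\begin{enumerate}
\item Our hard function is the infimum of a continuum of DR-submodular quadratics in four variables. Each quadratic hides the optimum near one query point only. Their infimum hides it everywhere and is still up-concave. This construction is not available for DR-submodular functions, which are not closed under minima.
\item Greedy paths measure their progress against the comparator alone. Our linearization first certifies an auxiliary point by descending from $\one$. It then ascends from $\zero$ and uses both the comparator and that point to bound its progress.
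\item Subtracting a seminorm preserves up-concavity. We use this to correct first-order imbalance at a price that does not depend on the dimension. This is why $\alpha^*$ is attained exactly.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the algorithm and the main results, and Section~\ref{sec:ext} treats constraints. Full proofs are in the appendices.

\section{Related Works}\label{sec:related}

{\bf Non-Monotone Submodular Maximization:} Without constraints, \citet{fmv} proved the barrier $1/2$ for set functions and \citet{bfns} attained it. \citet{bian} and \citet{nrw} attained it for continuous DR-submodular functions on a box. Over down-closed sets, measured continuous greedy gives $1/e$ \citep{fns}, and \citet{lu26} obtained this coefficient by a linearization. \citet{ad26} reached $2\sqrt3-3$ for DR-submodular functions. These results above $1/e$ use submodularity, and not only up-concavity.

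{\bf Oracle Thresholds:} Hiding a random set of coordinates is the symmetry-gap method of \citet{vondrak}. The closest work to ours is \citet{chen}, who characterize the optimal ratio for DR-submodular functions over down-closed sets by \emph{balanced tests}, and obtain algorithms from them by duality. Definition~\ref{def:test} and the plan of Appendix~\ref{app:threshold} adapt their idea to up-concave functions. Such a characterization does not by itself say whether the constant differs from $1/2$ or $1/e$. That is settled in Appendices~\ref{app:explicit} and~\ref{app:test}.

{\bf Upper-Linearizable and Decentralized Optimization:} \citet{pa24} defined upper-linearizability, building on the boosted gradients of \citet{zhang22}. Extending \citet{liao}, \citet{lpa25} gave the decentralized algorithm \texttt{DROCULO}. Later work improves the dependence on the network \citep{wan} or uses a separation oracle \citep{lpa26}. Our learner is \texttt{DROCULO} with exact averaging. The new part is the linearization supplied to it.

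\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

Inequalities, powers and the product $\odot$ act on vectors coordinatewise. Points $\x,\y$ are \emph{comparable} if $\x\le\y$ or $\y\le\x$. A continuous function on a cube is \emph{up-concave} if it is concave on every segment with comparable endpoints. This property is preserved by non-negative combinations, by infima of equi-Lipschitz families that are bounded below, and by substituting an affine map with non-negative linear part. Let $\U_d$ be the class of non-negative, continuously differentiable, up-concave functions on $[0,1]^d$. For $f\in\U_d$ and comparable $\x,\y$,
\begin{equation}\label{eq:tangent}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle .
\end{equation}

\begin{lemma}\label{lem:scale}
Let $f$ be non-negative and up-concave on the unit cube, and let $\lambda\in[0,1]$. If $\lambda\y\le\x\le\y$, or if $\lambda(\one-\y)\le\one-\x\le\one-\y$, then $f(\x)\ge\lambda f(\y)$.
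\end{lemma}
\begin{proof}
In the first case $\x=\lambda\y+(1-\lambda)\z$ for some $\zero\le\z\le\y$. The second case is the first applied to $f(\one-\cdot)$.
\end{proof}

\subsection{Upper-Linearizable Functions}

We use the following special case of the definition of \citet{pa24}.

\begin{definition}\label{def:lin}
A \emph{one-query $(\alpha,\beta)$-linearization} of $\U_d$ assigns measurably to each $\p\in[0,1]^d$ a point $h(\p)\in[0,1]^d$ and a distribution $\pi_\p$ of pairs $(\q,\bxi)\in[0,1]^d\times[-1,1]^d$, such that for all $f\in\U_d$ and $\oo\in[0,1]^d$,
\begin{equation}\label{eq:lin}
\alpha f(\oo)-f(h(\p))\le\beta\,\big\langle \E_{\pi_\p}[\bxi\odot\nabla f(\q)],\,\oo-\p\big\rangle .
\end{equation}
\end{definition}

\subsection{Problem Formulation}

There are $N$ agents and a compact convex set $\K\subseteq[0,1]^d$ with $R=\max_{\x\in\K}\|\x\|$. Unless stated otherwise, $\K$ is the cube. In round $t$, agent $i$ plays $\hat\x_t^i\in\K$ and then queries its objective $f_{t,i}\in\U_d$ at a point of the cube. Its $\alpha$-regret is
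\[
\mathcal R^i_\alpha=\alpha\max_{\oo\in\K}\frac1N\sum_{t=1}^T\sum_{j=1}^Nf_{t,j}(\oo)-\frac1N\sum_{t=1}^T\sum_{j=1}^Nf_{t,j}(\hat\x^i_t).
\]

\begin{assumption}\label{asm:net}
One communication applies a known symmetric doubly stochastic matrix $W$ to the agents' vectors. The second largest eigenvalue of $W$ is below $1$.
\end{assumption}

\begin{assumption}\label{asm:oracle}
The objectives are fixed in advance. A query returns a conditionally unbiased estimate of the gradient, of norm at most $G$.
\end{assumption}

The product of $(W-\lambda I)/(1-\lambda)$ over the eigenvalues $\lambda\ne1$ of $W$ equals $\one\one^\top/N$. Hence $N-1$ communications give every agent an exact average, a standard fact \citep{hendrickx}. We count the total number of communications and allow several between two rounds.

\subsection{Set Oracles}

A linear optimization oracle (LOO) maximizes a linear function over $\K$. We use it through the infeasible projection of \citet{garber}, in the following form. Over the cube, ordinary projection can be used instead.

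\begin{lemma}[Lemma~1 in \citealp{liao}]\label{lem:ip}
Given $\x_0\in\K$, $\y_0\in\mathbb R^d$ and $0<\epsilon\le R^2$, a procedure $\mathcal O_{IP}$ returns $\x\in\K$ and $\tilde\y$ such that $\|\x-\tilde\y\|^2\le3\epsilon$ and $\|\tilde\y-\z\|\le\|\y_0-\z\|$ for all $\z\in\K$. It makes $O\big(\frac{R^2}{\epsilon}(1+\|\x_0-\y_0\|^4/\epsilon^2)\big)$ LOO calls.
\end{lemma}

\section{Main Result for Unconstrained Up-Concave Optimization}\label{sec:main}

\subsection{Algorithm}\label{sec:alg}

We first describe the explicit linearization. Fix $\p$ and put
\[
\X=(2/3)^{\one-\p},\qquad r_1(t)=\tfrac23(1-e^{-t}),\qquad r_2(t)=1-\tfrac12e^{-2t/3},\qquad c=\tfrac12-\tfrac13\ln2 .
\]
For $j=0,1,2$, let $\x_j(t)$, $0\le t\le\tau_j$, solve
\begin{equation}\label{eq:ode}
\dot\x=\p\odot\uu+(\one-\p)\odot\vv-\x
\end{equation}
with the data below. Closed forms are given in Appendix~\ref{app:explicit}.
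\[
\begin{array}{c|ccccc}
j&\x_j(0)&\uu_j&\vv_j&\tau_j&m_j\\\hline
0&\one&\x_0&\zero&\ln\frac32&0.296+0.512\cdot\frac23c\\[2pt]
1&\zero&\frac23\one&r_1\X&\ln4&0.512\\[2pt]
2&\x_1(\tau_1)&r_2\X+\frac23(1-r_2)\one&r_2\X&3\ln\frac54&1
\end{array}
\]
The action is the end of the last path,
\begin{equation}\label{eq:h}
h(\p)=\x_2(\tau_2)=0.384\,\p+\big(0.296\,\one+0.512\,c\,(\one-\p)\big)\odot\X .
\end{equation}
To sample from $\pi_\p$, draw $(j,t)$ with density proportional to $m_je^{t-\tau_j}$, and set $\q=\x_j(t)$ and $\bxi=\uu_j(t)-\vv_j(t)$.

Algorithm~\ref{alg} accepts any one-query linearization. It averages exactly, so all agents share one state, and neither $h$ nor $\pi$ needs to be continuous. We assume that the block length $L$ divides $T$.

\begin{algorithm}[ht]
\caption{\texttt{DROCULO} \citep{lpa25} with exact averaging}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} linearization $(h,\pi)$, block length $L$, step size $\eta$, tolerance $\epsilon$, common start $\p_1=\tilde\y_1\in\K$
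\FOR{$m=1,\dots,T/L$}
\FOR{each round $t$ of block $m$ and each agent $i$}
\STATE Play $h(\p_m)$ and draw $(\q,\bxi)\sim\pi_{\p_m}$
\STATE Query $f_{t,i}$ at $\q$, and multiply the response coordinatewise by $\bxi$ to obtain $\g^i_t$
\ENDFOR
\STATE Use $N-1$ communications to compute $\g_m=\frac1N\sum_i\sum_{t\text{ in block }m}\g_t^i$
\STATE $(\p_{m+1},\tilde\y_{m+1})\gets\mathcal O_{IP}(\p_m,\tilde\y_m+\eta\g_m,\epsilon)$, with common tie-breaking
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Result and Analysis}

\begin{definition}\label{def:test}
Let $k\ge1$ and $\p\in[0,1]^k$. For $\uu,\vv\in[0,1]^k$, write $\bar\x=\p\odot\uu+(\one-\p)\odot\vv$ and $\rho=\|\uu-\vv\|_\infty$. A \emph{$\p$-test} is a continuous non-negative up-concave function $F$ on $[0,1]^{2k}$ such that $F(\one,\zero)=1$ and
\[
F(\uu,\vv)\le F(\bar\x,\bar\x)+o(\rho)\qquad\text{uniformly as }\rho\to0 .
\]
We define $\alpha^*$ as the infimum of $\max_\x F(\x,\x)$ over all $k$, all $\p$ and all $\p$-tests.
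\end{definition}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] $0.397<\alpha^*\le\frac{1151}{2466}<0.467$.
\item[(ii)] For every $\varepsilon>0$ there are $c_1,C>0$ such that the following holds for infinitely many $d$. Consider any randomized algorithm whose agents together query and play at most $e^{c_1d}$ points. There is a $C^\infty$ function $f\in\U_d$, with $1\le\max f\le C$ and $\|\nabla f\|\le C/\sqrt d$, such that if all $f_{t,i}$ equal $f$, then every agent has
\[
\E\big[\mathcal R^i_{\alpha^*+\varepsilon}\big]\ge\varepsilon T/4 .
\]
This holds with exact values and gradients, unlimited communication, and queries made before the first round. In particular, $T=1$ covers offline algorithms.
\item[(iii)] For every $d$, the class $\U_d$ has a one-query $(\alpha^*,1)$-linearization.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Parts (ii) and (iii) are proved in Appendix~\ref{app:threshold}, and part (i) in Appendix~\ref{app:test}.

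{\bf Hardness:} Split the coordinates into $k$ blocks and secretly mark a fraction $p_i$ of block $i$. Apply a test to the averages $\uu$ and $\vv$ over marked and unmarked coordinates. An algorithm finds only points with $\uu\approx\vv$, and after a small perturbation of the test such points reveal nothing.

{\bf Achievability:} Every smooth up-concave function becomes a multiple of a test after a correction proportional to $1-\rho$. A separation argument turns the size of this correction into the linear term of~\eqref{eq:lin}.

{\bf Value:} We construct a test with $\p=(1,0)$ and value at most $1151/2466$. The lower bound comes from the next theorem.
\end{proof}

\begin{theorem}\label{thm:explicit}
The construction of Section~\ref{sec:alg} is a one-query $(\alpha_0,\beta)$-linearization of $\U_d$ with $\alpha_0>0.397$ and $\beta<1.01$.
\end{theorem}

\begin{theorem}\label{thm:regret}
Suppose that Assumptions~\ref{asm:net} and~\ref{asm:oracle} hold, and let $\theta\in[0,1]$. Run Algorithm~\ref{alg} with a one-query $(\alpha,\beta)$-linearization satisfying $h(\K)\subseteq\K$, and with $L=T^{1-\theta}$, $\eta=R/(G\sqrt{LT})$ and $\epsilon=R^2L/T$. Then every agent has
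\[
\E[\mathcal R^i_\alpha]\le5\beta RG\,T^{1-\theta/2},
\]
using one gradient query per round, $(N-1)T^\theta$ communications and $O(T^{2\theta})$ LOO calls. Over the cube this applies with $\alpha=\alpha^*$ and, explicitly, with $\alpha=\alpha_0$.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:explicit} and~\ref{app:regret}.

\section{Extension to Constrained Up-Concave Optimization}\label{sec:ext}

\subsection{Precedence constraints}

An \emph{order polytope} is a subset of the cube defined by constraints $x_i\le x_j$. The result of \citet{lpa25} for general convex sets gives coefficient $1/4$ on it.

\begin{corollary}\label{cor:order}
Theorem~\ref{thm:regret} holds over every order polytope with $\alpha=\alpha_0>0.397$ and $\beta<1.01$.
\end{corollary}
\begin{proof}
The map~\eqref{eq:h} applies the same scalar function to all coordinates. Its derivative is at least $0.384-0.512c>0$, so it preserves each constraint.
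\end{proof}

\subsection{Down-closed sets}

Measured continuous greedy gives $1/e$ on the cube and on every down-closed convex set alike. Our test shows that the improvement in Theorem~\ref{thm:explicit} cannot extend to all such sets.

\begin{corollary}\label{cor:down}
Theorem~\ref{thm:main}(ii) holds with $47/120<0.392$ in place of $\alpha^*$ if the cube is replaced by a suitable down-closed polytope $\K$. Queries may lie outside $\K$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:test}.

\section{Conclusions}

Unconstrained up-concave maximization has its own oracle threshold, strictly between $1/e$ and $1/2$. A one-query linearization attains it, so the online and decentralized settings cost nothing in the coefficient. We have not found its exact value, and we do not expect either $0.397$ or $0.467$ to be tight. Closing this gap and computing the optimal linearization efficiently remain open.

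\appendix

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Fix $f\in\U_d$ and $\p,\oo\in[0,1]^d$. The next lemma is the integrating-factor computation of \citet{zhang22} and \citet{lu26}, written for a general path.

\begin{lemma}\label{lem:path}
Let $\x$ solve~\eqref{eq:ode} on $[0,\tau]$, with $\x(0)$, $\uu(t)$ and $\vv(t)$ in the cube. Suppose that $\z=\oo\odot\uu+(\one-\oo)\odot\vv$ is comparable with $\x$ at all times. With $\Gamma=\int_0^\tau e^{t-\tau}(\uu-\vv)\odot\nabla f(\x)\,dt$, we have
\[
f(\x(\tau))+\langle\Gamma,\oo-\p\rangle\ge e^{-\tau}f(\x(0))+\int_0^\tau e^{t-\tau}f(\z)\,dt .
\]
\end{lemma}
\begin{proof}
Since $\z-\x=\dot\x+(\uu-\vv)\odot(\oo-\p)$, inequality~\eqref{eq:tangent} gives
\[
f(\z)\le f(\x)+\tfrac{d}{dt}f(\x)+\langle(\uu-\vv)\odot\nabla f(\x),\oo-\p\rangle .
\]
Multiply by $e^{t-\tau}$ and integrate.
\end{proof}

Write $\Gamma_j$ for the vector $\Gamma$ of path $j$. We have $\frac23\one\le\X\le\one$, and $e^{-t}\ge1-t$ gives
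\begin{equation}\label{eq:X}
\X-\p\ge(1-\ln\tfrac32)(\one-\p)\ge0.59\,(\one-\p).
\end{equation}

{\bf Path 0.} Here $\x_0(t)=e^{-t(\one-\p)}$, so $\x_0(\tau_0)=\X$. The point $\z=\oo\odot\x_0$ satisfies $\z\le\x_0$ and $e^{-t}\oo\le\z\le\oo$. Lemmas~\ref{lem:scale} and~\ref{lem:path} give
\begin{equation}\label{eq:p0}
f(\X)+\langle\Gamma_0,\oo-\p\rangle\ge\big(\tfrac23\ln\tfrac32\big)f(\oo).
\end{equation}
(Following this path until $t=1$ would give the known coefficient $1/e$.)

{\bf Path 1.} The solution is
\[
\x_1(t)=r_1\Big[\p+\Big(1-\frac t{e^t-1}\Big)(\one-\p)\odot\X\Big].
\]
For $t\le\ln4$ we have $1-t/(e^t-1)\le1-\frac13\ln4<0.54$. So~\eqref{eq:X} gives $\x_1\le r_1\X\le\frac23\one$, and hence $\x_1\le\z$.

Write $\z=(1-r_1)\frac23\oo+r_1\y$, where $\y=\frac23\oo+(\one-\oo)\odot\X$. Then $\frac23\oo\le\y$ and $\frac23\X\le\y\le\X$. By up-concavity and Lemma~\ref{lem:scale},
\[
f(\z)\ge\tfrac23(1-r_1)f(\oo)+\tfrac23r_1f(\X).
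\]
Since $\int_0^{\tau_1}e^{t-\tau_1}dt=\frac34$, $\int_0^{\tau_1}e^{t-\tau_1}r_1\,dt=c$ and $f(\zero)\ge0$, we obtain
\begin{equation}\label{eq:p1}
f(\x_1(\tau_1))+\langle\Gamma_1,\oo-\p\rangle\ge\big(\tfrac12-\tfrac23c\big)f(\oo)+\tfrac23c\,f(\X).
\end{equation}

{\bf Path 2.} The solution is
\[
\x_2(t)=e^{-t}\x_1(\tau_1)+(e^{-2t/3}-e^{-t})\,\p+\big(1-\tfrac32e^{-2t/3}+\tfrac12e^{-t}\big)\X ,
\]
which equals~\eqref{eq:h} at $t=\tau_2$. Put $\mathbf e=r_2\X-\x_2$. Then $\mathbf e(0)\ge\zero$, because $r_2(0)=r_1(\tau_1)=\frac12$. Also $\dot r_2=\frac23(1-r_2)$, so $\dot{\mathbf e}+\mathbf e=\dot r_2(\X-\p)\ge\zero$. Thus $\mathbf e\ge\zero$ throughout, and $\x_2\le\z=r_2\X+(1-r_2)\frac23\oo$.

Since $\frac23\oo\le\X$, we have $f(\z)\ge r_2f(\X)+\frac23(1-r_2)f(\oo)$. Integrating with $e^{-\tau_2/3}=\frac45$ gives
\begin{equation}\label{eq:p2}
f(h(\p))+\langle\Gamma_2,\oo-\p\rangle\ge0.512\,f(\x_1(\tau_1))+0.296\,f(\X)+0.128\,f(\oo).
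\end{equation}

{\bf Final bound.} Add \eqref{eq:p0}, \eqref{eq:p1} and \eqref{eq:p2} with weights $m_0,m_1,m_2$. The values at $\X$ and $\x_1(\tau_1)$ cancel. What remains is~\eqref{eq:lin} with
\[
\alpha_0=0.128+0.512\big(\tfrac12-\tfrac23c\big)+\tfrac23m_0\ln\tfrac32=0.39702\ldots,\qquad
\beta=\sum_jm_j(1-e^{-\tau_j})=1.001\ldots\,.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:threshold}

\subsection{Flattening a test}

\begin{lemma}\label{lem:flat}
Every $\p$-test is a uniform limit of non-negative up-concave $C^\infty$ functions $\hat F$ with the following property. There are $\delta>0$ and a rational $\p'\in(0,1)^k$ such that, on $\{\rho\le\delta\}$, the value $\hat F(\uu,\vv)$ depends only on $\p'\odot\uu+(\one-\p')\odot\vv$. Moreover, $\p'$ can be made to tend to $\p$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $F$ be the test and put $\bar F(\uu,\vv)=F(\bar\x,\bar\x)$. Given $\eta>0$, choose $r\in(0,1)$ such that $F\le\bar F+\eta\rho/2$ on $\{\rho\le r\}$. Since $\rho$ is convex, the functions
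\[
F_1=F+\eta(1-\rho),\qquad F_2=\bar F+\eta(1-r/2)
\]
are up-concave, and $F_1\le F_2$ on $\{\rho=r\}$. Let $\hat F=\min(F_1,F_2)$ on $\{\rho\le r\}$ and $\hat F=F_1$ elsewhere. This function is continuous, and $F\le\hat F\le F+\eta$. On $\{\rho=0\}$ we have $F_2<F_1$. By compactness, $\hat F=F_2$ on $\{\rho\le\delta\}$ for some $\delta>0$.

At every point, $F_1$ or $F_2$ agrees with $\hat F$ and bounds it from above in a neighborhood. This implies up-concavity. Indeed, suppose that $\hat F$ falls below its chord on a segment with comparable endpoints. Take the first point of the segment at which $\hat F$ minus the chord is smallest. It is an interior point. There the local upper bound minus the chord is concave and has a local minimum, so it is locally constant. Then the minimum is also attained earlier, a contradiction.

\emph{Step 2.} Choose a rational $\p'\in(0,1)^k$ near $\p$. If $p_i'<p_i$, substitute $\frac{p_i'}{p_i}u_i+(1-\frac{p_i'}{p_i})v_i$ for $u_i$. If $p_i'>p_i$, substitute $\frac{p_i'-p_i}{1-p_i}u_i+\frac{1-p_i'}{1-p_i}v_i$ for $v_i$. This substitution is non-negative, does not increase $\rho$, and turns the $\p$-average into the $\p'$-average. It tends to the identity as $\p'\to\p$.

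\emph{Step 3.} Replace $\hat F(\z)$ by $\E\,\hat F((1-\eta')\z+\eta'\mathbf Z)$, where $\eta'\le\delta/2$ is small and $\mathbf Z$ has a smooth density with compact support in $(0,1)^{2k}$. The result is $C^\infty$, and it keeps the other properties with $\delta/2$ in place of $\delta$.
\end{proof}

\subsection{Proof of part (ii)}

By Definition~\ref{def:test}, Lemma~\ref{lem:flat} and a rescaling, there are a rational $\p\in(0,1)^k$ and a smooth $\p$-test $F$ such that
\[
\max_\x F(\x,\x)<\alpha^*+\varepsilon/2,\qquad F(\uu,\vv)=F(\bar\x,\bar\x)\quad\text{whenever }\rho\le\delta .
\]
Let $d=kn$, where all $p_in$ are integers, and split the coordinates into $k$ blocks of size $n$. In block $i$, mark $p_in$ coordinates uniformly at random. For $\x\in[0,1]^d$, let $u_i$ and $v_i$ be its averages over the marked and unmarked coordinates of block $i$. Then $\bar\x$ is the vector of block averages. Define
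\[
f(\x)=F(\uu,\vv),\qquad f_0(\x)=F(\bar\x,\bar\x).
\]
We have $f\in\U_d$, and $f\le C$ and $\|\nabla f\|\le C/\sqrt d$ for some $C$ independent of $n$. The indicator vector of the marked set has value $1$. The function $f_0$ does not depend on the marks.

For a fixed $\x$ we have $u_i-\bar x_i=(1-p_i)(u_i-v_i)$. Hoeffding's bound for sampling without replacement \citep{hoeffding} therefore gives
\[
\Pr(\rho\ge\delta)\le\sum_{i=1}^k2\exp\big(-2p_i(1-p_i)^2\delta^2n\big).
\]
If $\rho<\delta$, then $f=f_0$ near $\x$.

Fix the random bits of the algorithm and run it on $f_0$. This produces at most $e^{c_1d}$ points that do not depend on the marks. For small $c_1$ and large $n$, all of them have $\rho<\delta$ with probability at least $1-\varepsilon/(4C)$. On that event the run on $f$ is identical, and every action has value below $\alpha^*+\varepsilon/2$.

By averaging, some fixed marking makes the event at least this likely over the random bits. For that $f$, every action has expected value at most $\alpha^*+3\varepsilon/4$, while $\max f\ge1$.\qed

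\subsection{Proof of part (iii)}

Fix $\p\in[0,1]^d$. For a $\p$-test $F$, the set $\{\x:F(\x,\x)\ge\alpha^*\}$ is compact and non-empty. The minimum of finitely many $\p$-tests is a $\p$-test, so these sets have the finite intersection property. Let $\mathbf h$ lie in all of them.

Now let $F\in\U_{2d}$ be arbitrary, and put
\[
D_F(\q)=(\one-\p)\odot\nabla_\uu F(\q,\q)-\p\odot\nabla_\vv F(\q,\q),\qquad\Lambda=\max_\q\|D_F(\q)\|_1 .
\]
Uniform continuity of $\nabla F$ gives $F(\uu,\vv)=F(\bar\x,\bar\x)+\langle D_F(\bar\x),\uu-\vv\rangle+o(\rho)$. Hence, if $F(\one,\zero)>0$, the function $(F+\Lambda(1-\rho))/F(\one,\zero)$ is a $\p$-test. In all cases we obtain
\[
\alpha^*F(\one,\zero)\le F(\mathbf h,\mathbf h)+\Lambda .
\]

On the compact set $\Omega=[0,1]^d\times[-1,1]^d$, consider the continuous functions
\[
\Psi_F(\q,\bxi)=F(\mathbf h,\mathbf h)+\langle\bxi,D_F(\q)\rangle-\alpha^*F(\one,\zero),\qquad F\in\U_{2d}.
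\]
They form a convex cone. We have just shown that it misses the open cone of strictly negative functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ on $\Omega$ with $\E_\pi\Psi_F\ge0$ for all $F$. The triples $(\p,\mathbf h,\pi)$ with this property form a compact set, with the weak topology on measures. By the Kuratowski--Ryll-Nardzewski selection theorem, $(\mathbf h,\pi)=(h(\p),\pi_\p)$ can be chosen measurably.

Finally, given $f\in\U_d$ and $\oo$, take $F(\uu,\vv)=f(\oo\odot\uu+(\one-\oo)\odot\vv)$. Then $F(\one,\zero)=f(\oo)$, $F(\mathbf h,\mathbf h)=f(\mathbf h)$ and $D_F(\q)=\nabla f(\q)\odot(\oo-\p)$. So $\E_\pi\Psi_F\ge0$ is~\eqref{eq:lin} with $\alpha=\alpha^*$ and $\beta=1$.\qed

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:test}

Suppose that $\alpha^*<\alpha_0$, and apply part (ii) with $\varepsilon=\alpha_0-\alpha^*$. Its functions have $RG\le C$. By Theorems~\ref{thm:explicit} and~\ref{thm:regret}, a single agent has $\alpha_0$-regret $O(\sqrt T)$ on all of them. For $T=d$ large, this contradicts part (ii). Hence $\alpha^*\ge\alpha_0>0.397$. The rest of this appendix proves the upper bound.

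\subsection{The test}

Take $\p=(1,0)$ and name the variables $(y,b,a,z)=(u_1,v_1,u_2,v_2)$. Thus $\bar\x=(y,z)$, the point $(\one,\zero)$ is $o=(1,0,1,0)$, and the \emph{diagonal} $\uu=\vv$ consists of the points $(x,x,\ell,\ell)$. Throughout,
\[
w=1-x,\qquad s=x-\ell,\qquad\sigma=s-\tfrac16,\qquad\omega=\tfrac{10}9,\qquad\gamma=2\omega-\tfrac75=\tfrac{37}{45}.
\]
Note that $x(1-\ell)=s+w\ell$. On the unit square define
\[
Q(x,\ell)=s+\tfrac75w\ell-\omega\sigma^2,\qquad\mathcal A=\big\{\sigma\ge\tfrac35\sqrt{w\ell}\big\},\qquad
\varphi=\begin{cases}Q&\text{on }\mathcal A,\\x(1-\ell)&\text{elsewhere.}\end{cases}
\]
If $\sigma<0$, then $\varphi\le(7/12)^2$. If $\sigma\ge0$, then $\varphi=\min\{Q,x(1-\ell)\}$, and $w\ell\le\frac14(\frac56-\sigma)^2$ gives
\[
Q\le\tfrac{59}{144}+\tfrac5{12}\sigma-\tfrac{137}{180}\sigma^2\le\tfrac{1151}{2466}.
\]
So it suffices to find a test that equals $\varphi$ on the diagonal.

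\begin{lemma}\label{lem:lift}
Let $(x,\ell)\in\mathcal A$ with $\ell\le w$, and let $P$ be the tangent plane of $Q$ at $(x,\ell)$. There are $\mu,\nu\in[0,\frac75]$ such that
\[
F_{x,\ell}(y,b,a,z)=P(y,z)-(b-x)\big(\mu(y-x)+\nu(a-\ell)\big)
\]
is non-negative on $[0,1]^4$, equals $1$ at $o$, and is at least $Q$ on the diagonal.
\end{lemma}

We prove the lemma in the next subsection. The quadratic part of $F_{x,\ell}$ is $-\mu by-\nu ba$, so this function is up-concave. The reflection
\[
(y,b,a,z)\mapsto(1-z,1-a,1-b,1-y)
\]
fixes $o$ and preserves up-concavity. On the diagonal it exchanges $w$ and $\ell$, so it preserves $Q$ and $\mathcal A$. We use it to define $F_{x,\ell}$ on the part of $\mathcal A$ where $\ell>w$. Now set
\[
F=\min\Big\{y(1-z),\ \inf_{(x,\ell)\in\mathcal A}F_{x,\ell}\Big\}.
\]
This function is Lipschitz, non-negative and up-concave, and $F(o)=1$.

We claim that each function $H=F_{x',\ell'}$ is at least $\varphi$ at every diagonal point $(x,x,\ell,\ell)$.
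\begin{itemize}
\item If $s\ge\frac16$, then $H\ge Q\ge\varphi$.
\item If $s\le0$, two applications of Lemma~\ref{lem:scale} give $H(x,x,\ell,\ell)\ge(1-\ell)H(x,0,\ell,0)\ge x(1-\ell)$.
\item If $0<s<\frac16$, then $(x,\ell)$ lies on a horizontal or vertical segment of the square that joins $\{s=0\}$ to $\{s=\frac16\}$. On it, $H-x(1-\ell)$ is concave. It is non-negative at both ends, because $Q\ge x(1-\ell)$ when $s=\frac16$.
\end{itemize}
Thus $F\ge\varphi$ on the diagonal.

Conversely, consider any point $(y,b,a,z)$. If $(y,z)\notin\mathcal A$, then $F\le y(1-z)=\varphi(y,z)$. Otherwise
\[
F\le F_{y,z}(y,b,a,z)=Q(y,z)-\nu(b-y)(a-z)\le\varphi(y,z)+\tfrac75\rho^2 .
\]
So $F$ equals $\varphi$ on the diagonal and is a test. This gives $\alpha^*\le\frac{1151}{2466}$.\qed

\subsection{Proof of Lemma~\ref{lem:lift}}

The hypotheses give $x\ge\frac16$ and $\ell\le\frac{25}{78}<\frac13$. Direct computation gives
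\begin{align*}
A&:=P(0,0)=\tfrac75x\ell+\omega\sigma(\sigma+\tfrac13)=-\tfrac5{162}+\omega(x^2+\ell^2)-\gamma x\ell,\\
B&:=P(1,0)=1-\tfrac75w\ell-\omega\sigma(\tfrac53-\sigma)=\tfrac{37}{162}+\omega(w^2+\ell^2)+\gamma w\ell,\\
\psi&:=\partial_zP=-1+\tfrac75w+2\omega\sigma .
\end{align*}
In particular $A\ge0$ and $B\le1$. Put $\kappa=(1-B)/x$. Since $\frac{37}{162}+\omega w^2\ge w$ and $w\ge\ell$,
\begin{equation}\label{eq:kappa}
B\ge w,\qquad0\le\kappa\le1-\tfrac{29}{15}\ell^2 .
\end{equation}

{\bf Sufficient conditions.} We choose $\mu,\nu\ge0$ on the line
\begin{equation}\label{eq:line}
\mu w+\nu(1-\ell)=\kappa ,
\end{equation}
which says that $F_{x,\ell}(o)=1$.

At the diagonal point over $(x+\Delta,\ell+\Delta')$, the difference $F_{x,\ell}-Q$ equals
\[
(\omega-\mu)\Delta^2-(\gamma+\nu)\Delta\Delta'+\omega\Delta'^2 .
\]
This is non-negative if
\begin{equation}\label{eq:dom}
\mu\le\tfrac{32}{45},\qquad\nu+\tfrac54\mu\le\tfrac75 ,
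\end{equation}
because then $(\gamma+\nu)^2\le(2\omega-\frac54\mu)^2\le4\omega(\omega-\mu)$.

The function $F_{x,\ell}$ is multilinear, so non-negativity can be checked at the vertices. It is non-increasing in $a$ when $b=1$ and non-decreasing in $a$ when $b=0$. Hence only vertices with $a=b$ matter. For $y=1$, the values are $P(1,z)-w\kappa$ and $P(1,z)+x(\mu w-\nu\ell)$. Both are at least $P(1,z)-w$, because $x\nu\le(1-\ell)\nu\le\kappa\le1$ and $\ell\le w$. Adding the vertices with $y=0$, it suffices that for $z\in\{0,1\}$,
\begin{equation}\label{eq:pos}
P(1,z)\ge w,\qquad P(0,z)\ge\max\big\{w(\kappa-\mu),\ x(\mu x+\nu\ell)\big\}.
\end{equation}

As $\mu$ increases along~\eqref{eq:line}, the two terms in the maximum change at rates $-w$ and $xs/(1-\ell)\ge0$. Both equal $\bar\nu xw$ at the point
\[
\bar\nu=\frac{1-B}{w^2+s},\qquad\bar\mu=\frac{\bar\nu\,(w-\ell)}x
\]
of that line. We now verify \eqref{eq:dom} and \eqref{eq:pos} in two cases.

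\medskip
{\bf Case 1: $\psi\ge0$.} Let $\mu=\max\{0,\kappa-A/w\}$, with $\mu=0$ if $w=0$. Define $\nu\ge0$ by~\eqref{eq:line}.

\emph{Condition~\eqref{eq:pos}.} Only $z=0$ matters. We have $B\ge w$ and $A\ge w(\kappa-\mu)$. For the remaining inequality it is enough to show $A\ge\bar\nu xw$, since then $\mu\le\bar\mu$ and $x(\mu x+\nu\ell)\le\bar\nu xw$. Expanding,
\[
A(w^2+s)-xw(1-B)=\tfrac75(s^2\ell+s\ell^2)+\omega\sigma\big[\tfrac16-s+2s^2+(3s-\tfrac{13}6)\ell+2\ell^2\big].
\]
We have $s^2\ge\frac23\sigma$ and $s\ge\sigma$, so the first term is at least $\omega\sigma(0.84\ell+1.26\ell^2)$. The right-hand side is therefore at least
\[
\omega\sigma\big[2(s-\tfrac14+\tfrac34\ell)^2+\tfrac1{24}-0.58\,\ell+2.13\,\ell^2\big].
\]
This is non-negative, as $0.58^2<2.13/6$.

\emph{Condition~\eqref{eq:dom}.} If $\mu=0$, then $\nu=\kappa/(1-\ell)\le\frac75$ by~\eqref{eq:kappa}, because $\frac{29}{15}\ell^2-\frac75\ell+\frac25>0$ for all $\ell$. If $\mu>0$, then $\nu(1-\ell)=1-B+A$, and substitution gives
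\[
\mu=\mu_0-\frac{\omega\ell^2+\gamma(w-x)\ell}{xw},\qquad\nu=\nu_0+\frac{\ell}{1-\ell}(\nu_0-\gamma),
\]
where
\[
\mu_0=\frac{10}3-\frac{55}{162x}-\frac{175}{162w},\qquad\nu_0=\frac{20}9\Big(x-\frac16\Big).
\]

Suppose first that $x\le\frac12$. Then $\mu\le\mu_0$, and $\nu\le\nu_0$ because $\nu_0\le\frac{20}{27}<\gamma$. By Cauchy--Schwarz,
\[
\mu_0\le\tfrac{10}3-\tfrac1{162}\big(\sqrt{55}+\sqrt{175}\big)^2<0.703<\tfrac{32}{45}.
\]
The function $\nu_0+\frac54\mu_0$ is concave in $x$. At $x=\frac49$ its value is $\frac{50}{81}+\frac{25}{32}<1.3986$ and its derivative is $-\frac5{1152}$. On $[\frac16,\frac12]$ it is therefore below $1.3986+\frac5{1152}\cdot\frac5{18}<\frac75$.

Suppose next that $x=\frac12+t$ with $t>0$. Then $-\omega\ell^2+2\gamma t\ell\le\gamma^2t^2/\omega\le t^2$. With $M=(115+120t)/162\ge\frac14$, we get
\[
\mu\le\frac{10}3-\frac{M-t^2}{1/4-t^2}\le\frac{10}3-4M=\frac{40}{81}-\frac{80}{27}t .
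\]
Also $\nu_0-\gamma\le\frac{20}9t$ and $\ell/(1-\ell)\le\frac12$, so $\nu\le\frac{20}{27}+\frac{10}3t$. Hence $\mu<\frac{32}{45}$ and $\nu+\frac54\mu\le\frac{110}{81}<\frac75$.

\medskip
{\bf Case 2: $\psi<0$.} Let $(\mu,\nu)=(\bar\mu,\bar\nu)$. We first locate the point. The condition $\psi<0$ says that $w<\bar w:=\frac57-\frac{100}{63}\sigma$. Since $w+\ell=\frac56-\sigma$ and $w\ge\ell$, this gives
\[
\sigma<\tfrac{75}{274}<0.274,\qquad w\ell>\bar w\big(\tfrac5{42}+\tfrac{37}{63}\sigma\big).
\]
Membership in $\mathcal A$ then makes $\sigma^2-\frac9{25}\bar w(\frac5{42}+\frac{37}{63}\sigma)$ positive. This expression is convex in $\sigma$ and negative at $0$ and at $0.18$. Consequently
\[
0.18<\sigma<0.274,\qquad0.279<w<\tfrac37,\qquad w-\ell<0.21 .
\]
From $w\ell\le\frac14(\frac56-\sigma)^2$ we obtain
\begin{align*}
1-B&\le\tfrac{35}{144}+\tfrac{137}{108}\sigma-\tfrac{137}{180}\sigma^2\le\sigma+0.267,\\
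P(0,1)=A+\psi&\ge-\tfrac{11}{144}+\tfrac{959}{540}\sigma+\tfrac{137}{180}\sigma^2>0.267 .
\end{align*}

\emph{Condition~\eqref{eq:pos}.} Only $z=1$ matters. We have
\[
P(1,1)=B+\psi\ge\tfrac75w+\tfrac{11}9\sigma-0.267>w .
\]
Since $w\ge(1-s)/2$, we have $w^2+s\ge(\frac7{12}+\frac\sigma2)^2$. So $\bar\nu\le(\sigma+0.267)/(\frac7{12}+\frac\sigma2)^2$. This ratio increases on $[0,0.274]$ and is below $1.05$ at the right end. Hence $\bar\nu xw<1.05/4<P(0,1)$.

\emph{Condition~\eqref{eq:dom}.} We have $x>1-\bar w=\frac47+\frac{100}{63}(\sigma-0.18)$. Therefore
\[
\tfrac75x^2>\tfrac{16}{35}+(\sigma-0.18)>1-B .
\]
Using $w^2+s=x^2+(w-\ell)$ and $x<\frac45$, we get
\[
\bar\nu+\tfrac54\bar\mu=(1-B)\,\frac{1+\frac{5}{4x}(w-\ell)}{x^2+(w-\ell)}\le\frac{1-B}{x^2}<\frac75 .
\]
Finally, $\bar\mu<1.05\cdot0.21\cdot\frac74<\frac{32}{45}$.\qed

\subsection{Proof of Corollary~\ref{cor:down}}

The test above has $\max_x\varphi(x,0)=\frac16+\frac1{4\omega}=\frac{47}{120}$. Apply Lemma~\ref{lem:flat} to it, with $\p'$ close to $(1,0)$. In the proof of Theorem~\ref{thm:main}(ii), let $\K$ consist of the points of the cube whose second block average is at most $p_2'$. This set is down-closed, does not depend on the marks, and contains the indicator vector of the marked set. By uniform continuity, a close enough approximation has $f_0<\frac{47}{120}+\varepsilon/2$ on $\K$. The rest of that proof is unchanged.\qed

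\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $\oo$ be the best fixed point of $\K$. It does not depend on the algorithm's randomness. All agents play $h(\p_m)$ in block $m$, so~\eqref{eq:lin} and unbiasedness give
\[
\E[\mathcal R^i_\alpha]\le\beta\,\E\sum_m\langle\g_m,\oo-\p_m\rangle .
\]
Since $\|\bxi\|_\infty\le1$, we have $\|\g_m\|\le LG$. By Lemma~\ref{lem:ip},
\[
\|\tilde\y_{m+1}-\oo\|^2\le\|\tilde\y_m-\oo\|^2-2\eta\langle\g_m,\oo-\tilde\y_m\rangle+\eta^2L^2G^2 .
\]
Summing over $m$ and using $\|\p_m-\tilde\y_m\|\le\sqrt{3\epsilon}$ gives
\[
\sum_m\langle\g_m,\oo-\p_m\rangle\le\frac{2R^2}\eta+\frac{\eta TLG^2}2+\sqrt{3\epsilon}\,GT=\Big(\frac52+\sqrt3\Big)RG\sqrt{LT}.
\]
The two inputs of each call to $\mathcal O_{IP}$ are within distance $(\sqrt3+1)\sqrt\epsilon$ of each other. Each call therefore uses $O(R^2/\epsilon)=O(T^\theta)$ LOO calls. There are $T^\theta$ blocks, each with one such call and $N-1$ communications.\qed

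\end{document}
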